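\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\begin{document}

\title{A short proof of uniform size control for Lasso-based tests of many moment inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two-step tests of \cite{BCKL} (BCKL, hereafter), which discard slack moment inequalities by the Lasso and compute a self-normalized or bootstrap critical value from the rest. We give a short proof that these tests control size uniformly, under the original assumptions and with the original rates. The existing proof imports a moderate deviation theorem for self-normalized sums and the validity of the high-dimensional bootstrap. Beyond elementary facts, ours imports only the Berry--Esseen theorem and Nemirovski's inequality. The main step is to linearize all the self-normalizing denominators on a single event, before taking a union bound.
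\end{abstract}

\section{Introduction}

Partially identified models often impose more moment (in)equalities than there are observations. \cite{CCK19} (CCK, hereafter) test such models with the largest of the Studentized sample moments. They obtain critical values by self-normalization (SN), the multiplier bootstrap (MB), or the empirical bootstrap (EB), and they gain power by first discarding inequalities that appear slack.\footnote{Related two-step procedures include those of \cite{AS}, \cite{RSW}, and, for many moments, \cite{BSS}.} BCKL carry out this first step with the Lasso and leave the nominal level unadjusted. Their main result (Theorem 4.2 for SN and Theorem 4.4 for MB and EB) is that the null rejection probability exceeds the nominal level by at most a polynomially small amount, uniformly in the parameter and the distribution.

We give a simpler proof of both theorems, based on three observations. First, the moderate deviation theorem of \cite{JSW} is not needed. Replacing a self-normalized sum $S/V$ by $2S/(1+V^2)$ turns a tail event into an event about an ordinary i.i.d.\ sum. The replacement error is quadratic in $V^2-1$, so Chebyshev's inequality controls it in all coordinates simultaneously, at exactly the required rate. Second, the selection step for all three tests comes down to arithmetic on one event. Third, a single Lindeberg comparison covers the data and both bootstraps.

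The individual techniques have earlier sources. Comparing the selected set with a non-random set of nearly binding inequalities is the strategy of CCK, which BCKL follow. Linearizing $V$ and then applying Cram\'er's change of measure is the easy part of the arguments of \cite{Shao}, \cite{JSW}, and \cite{SZ}. Our contribution on this front is to show that their hard part can be skipped. Lindeberg's method with a smooth maximum appears in \cite{Chatterjee}, and was developed for high-dimensional inference by \cite{CCK13} and \cite{DZ}. The anti-concentration bound that we use is known from \cite{Nazarov} and \cite{CCK15}. Our proof of it is a variant of the integration by parts in \citet[Section 2.1]{CK}.\footnote{They discard a Laplacian term and pass to a limit, whereas we keep that term and need no limit. For recent bootstrap approximations with small relative error, which go beyond what is needed here, see \cite{WGZ}.}

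Like the theorems of BCKL, ours concern a Lasso penalty that depends on a population moment. We do not revisit their power comparisons.

Section \ref{sec:setup} fixes the model. Section \ref{sec:lasso} treats moment selection, and Section \ref{sec:inference} states the theorems. Section \ref{sec:comparison} compares the two proofs, and Section \ref{sec:conclusions} offers closing remarks. The appendix contains all proofs.

We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi\equiv1-\Phi$. The constant $K$ and those implied by $O(\cdot)$ are absolute, while $\tilde K$ depends only on the constants $(c,C,\delta)$ in the assumptions. Their values may change between occurrences.

\section{Setup}\label{sec:setup}

For each $\theta\in\Theta$ we observe $X_1(\theta),\dots,X_n(\theta)\in\mathbb R^k$, $n\ge2$, with mean $\mu(\theta)$. The hypothesis that $\theta$ lies in the identified set is
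\[
H_0:\quad \mu_j(\theta)\le0\ \text{ for } j\le p,\qquad \mu_j(\theta)=0\ \text{ for } p<j\le k.
\]
We append to each observation the negatives of its last $k-p$ coordinates. It then has $d\equiv2k-p$ coordinates, and $H_0$ says that all $d$ means are non-positive. As in BCKL, $d\ge2$. Put $\ell\equiv\ln(2d)$, so that $1\le\ell\le2\ln d$.

\subsection{Assumptions}

The following assumptions are those of BCKL.

\begin{assumption}\label{a1}
For each $\theta$, the observations are i.i.d.\ and their coordinates have variances $\sigma_j^2(\theta)\in(0,\infty)$.
\end{assumption}

Let $Z_{ij}(\theta)\equiv(X_{ij}(\theta)-\mu_j(\theta))/\sigma_j(\theta)$ and
\[
M_{n,s}\equiv\sup_{\theta\in\Theta}\max_{j\le d}\,(E|Z_{1j}(\theta)|^s)^{1/s},\qquad
B_n\equiv\sup_{\theta\in\Theta}\,(E\|Z_1(\theta)\|^4)^{1/4}.
\]

\begin{assumption}\label{a2}
$M_{n,2+\delta}^{2+\delta}(\ln d)^{1+\delta/2}\le Cn^{1/2-c}$, where $\delta\in(0,1]$, $c\in((1-\delta)/2,1/2)$, and $C>0$.
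\end{assumption}

\begin{assumption}\label{a3}
$B_n^2\ln d\le Cn^{1/2-c}$, where $c\in(0,1/2)$ and $C>0$.
\end{assumption}

\begin{assumption}\label{a4}
$\max\{M_{n,3}^3,M_{n,4}^2,B_n\}^2(\ln(dn))^{7/2}\le Cn^{1/2-c}$, where $c\in(0,1/2)$ and $C>0$.
\end{assumption}

Throughout, we maintain Assumption \ref{a1}, fix $\delta\in(0,1]$ and $\alpha\in(0,1/2)$, and suppose that $B_n<\infty$. Note that $1\le M_{n,2+\delta}\le B_n$. Our bounds are expressed through
\[
\tau\equiv\frac{n^{\delta/(4+2\delta)}}{M_{n,2+\delta}}\le n^{1/6},\qquad
\omega\equiv\frac{B_n^2\ell}{\sqrt n},\qquad
\eta\equiv\Big(\frac{B_n^4\ell^7}{n}\Big)^{1/9}.
\]
None of these depends on $\theta$, which we now suppress.

Assumption \ref{a3} gives $\omega\le2Cn^{-c}$, and Assumption \ref{a4} gives $\eta\le(Cn^{-c})^{2/9}$. Assumption \ref{a2} gives
\begin{equation}\label{eq:rates}
(\tau^{-2}\ln d)^{1+\delta/2}\le Cn^{-c+(1-\delta)/2}
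\qquad\text{and}\qquad
\min\{1,de^{-\tau^2/8}\}\le2^{1-\tau^2/(8\ln d)}\le\tilde K/n,
\end{equation}
where the last step holds because, by the first inequality, $\tau^2/\ln d$ grows at least like a positive power of $n$.

\subsection{Test statistic and critical values}\label{sec:cv}

Let $\hat\mu_j$ and $\hat\sigma_j^2$ be the sample mean and variance (with divisor $n$) of coordinate $j$. The test statistic is
\[
T_n\equiv\max_{j\le d}t_j,\qquad t_j\equiv\sqrt n\hat\mu_j/\hat\sigma_j.
\]
We always argue on events where every $\hat\sigma_j$ is positive, so conventions for $\hat\sigma_j=0$ play no role.

For non-empty $J\subseteq\{1,\dots,d\}$, the SN critical value is
\[
c_n^{SN}(J)\equiv z/\sqrt{1-z^2/n},\qquad z\equiv\Phi^{-1}(1-\alpha/|J|)>0,
\]
read as $+\infty$ if $z^2\ge n$. To define the other two, let $\hat Z_{ij}\equiv(X_{ij}-\hat\mu_j)/\hat\sigma_j$. Then $c_n^{MB}(J)$ and $c_n^{EB}(J)$ are the $(1-\alpha)$-quantiles, given the data, of
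\[
\max_{j\in J}\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i\hat Z_{ij}
\qquad\text{and}\qquad
\max_{j\in J}\frac1{\sqrt n}\sum_{i=1}^n\hat Z^*_{ij},
\]
respectively. Here the $\epsilon_i$ are i.i.d.\ $N(0,1)$ and independent of the data, and the $\hat Z_i^*$ are drawn with replacement from $\hat Z_1,\dots,\hat Z_n$. All three critical values are set to zero for $J=\emptyset$.

Each critical value is non-decreasing in $J$ over non-empty sets, and is at least $-1$. For the bootstraps, the lower bound holds because each normalized sum has conditional mean zero and variance one. By Cantelli's inequality it is at most $-1$ with probability at most $1/2<1-\alpha$.

\section{Moment selection by the Lasso}\label{sec:lasso}

For an arbitrary $\varepsilon>0$, BCKL use the penalty
\[
\lambda_n\equiv(4/3+\varepsilon)\,n^{-1/2}(\tau^{-2}-n^{-1})^{-1/2}\ \ge\ \frac{4\tau}{3\sqrt n}.
\]
Their estimator $\hat\mu_{j,L}$ minimizes $(\hat\mu_j-m)^2+\lambda_n\hat\sigma_j|m|$ over $m\in\mathbb R$. The retained set $\hat J$ consists of all $j>p$ and those $j\le p$ with $\hat\mu_{j,L}/\hat\sigma_j\ge-\lambda_n$. The minimizer is $\hat\mu_j$ soft-thresholded at $\lambda_n\hat\sigma_j/2$, so this condition reads $\hat\mu_j/\hat\sigma_j\ge-3\lambda_n/2$. We use only the consequence
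\begin{equation}\label{eq:keep}
\{j:t_j\ge-2\tau\}\subseteq\hat J.
\end{equation}

Our analysis rests on the quantities
\[
S_j\equiv\frac1{\sqrt n}\sum_{i=1}^nZ_{ij},\qquad
V_j\equiv\Big(\frac1n\sum_{i=1}^nZ_{ij}^2\Big)^{1/2},\qquad
R_j\equiv\frac{2S_j}{1+V_j^2},
\]
and, with $\Sigma\equiv E[Z_1Z_1']$,
\[
\Delta\equiv\max\Big\{\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|,\ \Big\|\frac1n\sum_{i=1}^nZ_iZ_i'-\Sigma\Big\|\Big\}.
\]
The first lemma bounds the tails of $R_j$. It is used both for selection and for the SN critical value.

\begin{lemma}\label{lem:tail}
There is an absolute constant $K_0\ge6$ such that, if $\tau\ge K_0$ and $0<x\le\tau$, then for each $j$ and either sign,
\[
P(\pm R_j>x)\le\bar\Phi(x)\big[1+K((1+x)/\tau)^{2+\delta}\big].
\]
\end{lemma}

The second lemma replaces $\hat J$ by a non-random set. Define
\[
I\equiv\{j:\sqrt n\mu_j/\sigma_j\ge-3\tau/4\},\qquad
T_n^0\equiv\max_{j\in I}\frac{\sqrt n(\hat\mu_j-\mu_j)}{\hat\sigma_j},\qquad
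\mathcal E\equiv\Big\{\Delta\le\frac14,\ \max_{j\le d}|R_j|\le\frac\tau2\Big\}.
\]

\begin{lemma}\label{lem:select}
Suppose that $\tau\ge K_0$ and that $H_0$ holds. Then
\[
P(\mathcal E^c)\le KB_n^4\ell/n+Kde^{-\tau^2/8}.
\]
On $\mathcal E$ we have $I\subseteq\hat J$ and, for each of the three critical values $c_n$,
\[
T_n>c_n(\hat J)\quad\Longrightarrow\quad I\ne\emptyset\ \text{ and }\ T_n^0>c_n(I).
\]
\end{lemma}

\section{Size control with a Lasso-based first step}\label{sec:inference}

Each theorem gives a finite-sample bound with absolute constants, followed by the rate that the assumptions imply.

\subsection{Self-normalization approximation}

\begin{theorem}[SN critical value]\label{thm:sn}
Under $H_0$,
\begin{equation}\label{eq:sn}
P\big(T_n>c_n^{SN}(\hat J)\big)\le\alpha+K\alpha\big(\tau^{-2}\ln(d/\alpha)\big)^{1+\delta/2}+K\omega+Kde^{-\tau^2/8}.
\end{equation}
Consequently, for all $\theta$ and $P$ that satisfy $H_0$ and Assumptions \ref{a1}--\ref{a3},
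\begin{equation}\label{eq:snrate}
P\big(T_n>c_n^{SN}(\hat J)\big)\le\alpha+\alpha KCn^{-c+(1-\delta)/2}\Big(1-\frac{\ln\alpha}{\ln d}\Big)^{1+\delta/2}+\tilde Kn^{-c}\ \to\ \alpha.
\end{equation}
\end{theorem}

Up to the values of the constants, the bound in Theorem 4.2 of BCKL is that of Eq.\ \eqref{eq:snrate} plus further non-negative terms.\footnote{BCKL call their constants, including $c$ and $C$, universal. Their proof enlarges $C$ and $\tilde K$ to cover small $n$, so their $\tilde K$, like ours, depends on the constants in the assumptions.}

\subsection{Bootstrap-based methods}

\begin{theorem}[Bootstrap critical values]\label{thm:boot}
Let $B\in\{MB,EB\}$ and $e_n\equiv K\eta+Kde^{-\tau^2/8}$. Under $H_0$,
\[
P\big(T_n>c_n^B(\hat J)\big)\le\alpha+e_n.
\]
If $\mu=0$, then
\[
\big|P\big(T_n>c_n^B(\hat J)\big)-\alpha\big|\le e_n.
\]
Under Assumptions \ref{a1}, \ref{a2}, and \ref{a4}, both bounds hold with $\tilde Kn^{-2c/9}$ in place of $e_n$, uniformly in $\theta$ and $P$.
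\end{theorem}

Theorem 4.4 of BCKL is stated under Assumptions \ref{a1} and \ref{a4} with $c>(1-\delta)/2$. These imply Assumption \ref{a2}, because $M_{n,2+\delta}^{2+\delta}\le M_{n,3}^6$ and $\ln(dn)\ge1$. Theorem \ref{thm:boot} therefore contains both parts of their result. It also makes the exponent explicit, and its two-sided bound does not need their additional restriction on the constants.

\section{Comparison with the existing proof}\label{sec:comparison}

The proof in BCKL is the only earlier one that we know of. It passes through ten lemmas and imports four results from CCK and its supplement: the moderate deviation theorem (Lemma D.1), a deviation bound for sample standard deviations (Lemma D.5), the validity of the one-step bootstrap (Theorem 4.3), and a comparison of bootstrap and Gaussian quantiles (Eq.\ (86)).

The largest saving concerns the first import. If the union bound is taken first, every error in a single coordinate must be small relative to $\alpha/|I|$, which may be exponentially small. The shortest proof we know of such an estimate is that of \cite{SZ}. Besides the change of measure, it needs a randomized concentration inequality proved by Stein's method (their Theorem 4.1) and a separate tail estimate on the event that $V_j$ is far from one (their Proposition 5.2). We remove the event that some $V_j$ is far from one before taking the union bound. Its probability is then counted only once, and Assumption \ref{a3} makes it $O(Cn^{-c})$. Only the change of measure remains. We do not recover the moderate deviation theorem itself, which holds without fourth moments.

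The other three imports are replaced as follows. A second-moment bound on $\Delta$ controls every sample variance and covariance. Lemma \ref{lem:gauss}, proved in full below, yields the validity of both bootstraps. Finally, BCKL use the quantile comparison to show that the EB critical value is non-negative with high probability. On $\mathcal E$ the statistics outside $I$ lie below $-1$, so Cantelli's inequality suffices.

\section{Conclusions}\label{sec:conclusions}

Uniform size control for the three Lasso-based tests follows from a change of measure, a Lindeberg comparison, and a second-moment bound. The Lasso enters only through Eq.\ \eqref{eq:keep}. The same bounds thus hold for any selection rule that retains every inequality with $t_j\ge-2\tau$, and no constant depends on $\varepsilon$.

\appendix
\section{Appendix}

The tests are invariant to rescaling the coordinates, so we take $\sigma_j=1$. Then
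\[
t_j=(S_j+\sqrt n\mu_j)/\hat\sigma_j,\qquad \hat\sigma_j^2=V_j^2-S_j^2/n,\qquad T_n^0=\max_{j\in I}S_j/\hat\sigma_j.
\]
The distance between two laws on $\mathbb R$ means the supremum distance between their distribution functions. We cite two classical results.

\emph{Berry--Esseen theorem} \citep[Chapter V]{Petrov}. If $Y_1,\dots,Y_n$ are independent, centered, and satisfy $\sum_iEY_i^2=1$, then the law of $\sum_iY_i$ is within $K\sum_iE|Y_i|^{2+\delta}$ of $N(0,1)$.

\emph{Nemirovski's inequality} \citep{DGVW}. If $Y_1,\dots,Y_n$ are independent centered vectors in $\mathbb R^m$, then $E\|\sum_iY_i\|^2\le K\ln(2m)\sum_iE\|Y_i\|^2$.

Applying the latter to $Z_i$ and to $Z_iZ_i'-\Sigma$ gives
\begin{equation}\label{eq:Delta}
E\Delta^2\le KB_n^4\ell/n.
\end{equation}
We also use the standard bounds $\phi(x)/(1+x)\le\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.

\subsection{Auxiliary results}

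\begin{proof}[Proof of Lemma \ref{lem:tail}]
By changing the sign of $Z_{ij}$, it suffices to treat $+R_j$. Put
\[
u_i\equiv\frac{xZ_{ij}}{\sqrt n},\qquad y_i\equiv u_i-\frac{u_i^2}2,\qquad
W\equiv\frac1x\sum_{i=1}^ny_i-\frac x2=S_j-\frac x2(1+V_j^2),
\]
so that $\{R_j>x\}=\{W>0\}$. With $a\equiv(x/\tau)^{2+\delta}\le1$, we have $Eu_i=0$, $Eu_i^2=x^2/n\le1$, and $E|u_i|^{2+\delta}\le a/n$.

For real $u$ and $y=u-u^2/2$, each of
\[
e^y-1-u,\qquad ye^y-u-u^2/2,\qquad y^2e^y-u^2,\qquad|y|^{2+\delta}e^y
\]
is $O(|u|^{2+\delta})$. This follows from Taylor's theorem when $|u|\le1$ and from $y\le1/2$ otherwise. In particular, $\nu\equiv Ee^{y_1}=1+O(a/n)$. Since $n\ge\tau^2\ge K_0^2$, we have $\nu\ge1/2$ if $K_0$ is large.

Define $Q$ by $dQ/dP=\nu^{-n}\exp(\sum_iy_i)$. Under $Q$ the $y_i$ are i.i.d., with
\[
nE_Qy_1=x^2/2+O(a),\qquad nE_Qy_1^2=x^2+O(a),\qquad nE_Q|y_1|^{2+\delta}=O(a).
\]
Moreover $n(E_Qy_1)^2=O(a)$, because $(x^2/n)^2\le(Eu_1^2)^{1+\delta/2}\le a/n$. Thus, under $Q$, $W$ has mean $O(a/x)$ and variance $1+O(a/x^2)$. As $a/x^2\le\tau^{-2}$, this variance is at least $1/2$ if $K_0$ is large. By the Berry--Esseen theorem, the distance from the $Q$-law of $W$ to $N(0,1)$ is at most
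\[
K\Big(\frac a{x^{2+\delta}}+\frac ax+\frac a{x^2}\Big)\le K\frac{(1+x)^{1+\delta}}{\tau^{2+\delta}}.
\]

The function $w\mapsto e^{-xw}1[w>0]$ has total variation $2$, and its $N(0,1)$ expectation is $e^{x^2/2}\bar\Phi(x)$. Hence
\[
P(W>0)=\nu^ne^{-x^2/2}E_Q\big[e^{-xW}1[W>0]\big]
\le\nu^n\Big[\bar\Phi(x)+Ke^{-x^2/2}\frac{(1+x)^{1+\delta}}{\tau^{2+\delta}}\Big].
\]
The result follows from $\nu^n\le1+Ka$ and $e^{-x^2/2}\le K(1+x)\bar\Phi(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
The probability bound follows from Eq.\ \eqref{eq:Delta} and from Lemma \ref{lem:tail} with $x=\tau/2$, summed over coordinates and signs.

On $\mathcal E$ we have $|V_j^2-1|\le1/4$ and $S_j^2/n\le1/16$. Therefore $3/4\le\hat\sigma_j\le9/8$ and $|S_j|=|R_j|(1+V_j^2)/2\le9\tau/16$. It follows that
\[
t_j\ge-\frac43\Big(\frac34+\frac9{16}\Big)\tau>-2\tau\quad\text{for }j\in I,
\qquad
t_j<-\frac89\Big(\frac34-\frac9{16}\Big)\tau=-\frac\tau6\le-1\quad\text{for }j\notin I.
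\]
The first bound and Eq.\ \eqref{eq:keep} give $I\subseteq\hat J$. If $T_n>c_n(\hat J)$, then $T_n>-1$, so by the second bound the maximum defining $T_n$ is attained in $I$. By $H_0$ and monotonicity, $T_n^0\ge T_n>c_n(\hat J)\ge c_n(I)$.
\end{proof}

In proving the theorems we may assume that $\tau\ge K_0$, since otherwise $Kde^{-\tau^2/8}\ge1$ for a large $K$. Likewise, we may assume $\omega\le1$ in Theorem \ref{thm:sn} and $\eta\le1/2$ in Theorem \ref{thm:boot}. Then $B_n^4\ell/n$ is at most $\omega$ or $\eta$, respectively, so $P(\mathcal E^c)$ is within the stated error. By Lemma \ref{lem:select}, we may also assume that $I\ne\emptyset$.

\subsection{Results for the self-normalization approximation}

\begin{proof}[Proof of Theorem \ref{thm:sn}]
Let $m\equiv|I|$, $z\equiv\Phi^{-1}(1-\alpha/m)$, $r\equiv\omega/(4\ell)\le1/4$, and $x\equiv(1-r)z$. By Eq.\ \eqref{eq:Delta}, $P(\Delta^2>r)\le K\omega$. It therefore suffices to bound the probability of rejecting on $\mathcal E\cap\{\Delta^2\le r\}$.

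\underline{Step 1.} We linearize the denominators. If the test rejects on this event, Lemma \ref{lem:select} provides $j\in I$ with $S_j/\hat\sigma_j>c_n^{SN}(I)$. The increasing map $u\mapsto u/\sqrt{1-u^2/n}$ sends $S_j/V_j$ to $S_j/\hat\sigma_j$, so $S_j/V_j>z$. Since $|V_j-1|\le|V_j^2-1|\le\Delta$,
\[
R_j=\frac{S_j}{V_j}\Big(1-\frac{(V_j-1)^2}{1+V_j^2}\Big)>(1-r)z=x.
\]
This is impossible on $\mathcal E$ if $x>\tau$, so we may assume that $x\le\tau$.

\underline{Step 2.} We take the union bound. By Lemma \ref{lem:tail},
\[
P\Big(\max_{j\in I}R_j>x\Big)\le m\bar\Phi(x)(1+Kb),\qquad b\equiv((1+x)/\tau)^{2+\delta}\le8.
\]
As $\max\{1,z^2\}\le2\ln(m/\alpha)$, we have $b\le K(\tau^{-2}\ln(d/\alpha))^{1+\delta/2}$ and $z(1+z)\le4\ln(m/\alpha)$. The derivative of $-\ln\bar\Phi$ is at most $1+z$ on $[x,z]$, so
\[
m\bar\Phi(x)\le\alpha e^{rz(1+z)}\le m^{4r}\alpha^{1-4r}\le e^\omega(\alpha+4r)\le\alpha+K\omega,
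\]
where the third inequality uses the weighted AM--GM inequality. Thus $P(\max_{j\in I}R_j>x)\le\alpha+K\alpha b+K\omega$, which proves Eq.\ \eqref{eq:sn}. Eq.\ \eqref{eq:snrate} follows from Eq.\ \eqref{eq:rates} and $\omega\le2Cn^{-c}$.
\end{proof}

\subsection{Results for the bootstrap approximation}

In this subsection, vectors and matrices are restricted to the coordinates in $I$. Let $G\sim N(0,\Sigma)$ and let $F$ be the distribution function of $\max_jG_j$. Integrating $P(\|G\|>t)\le\min\{1,2de^{-t^2/2}\}$ gives $E\|G\|^4\le K\ell^2$, and hence $E\|G\|\le K\sqrt\ell$.

\begin{lemma}\label{lem:gauss}
\underline{Part 1:} $F$ is Lipschitz with constant $K\sqrt\ell$.

\underline{Part 2:} Let $\xi_1,\dots,\xi_N\in\mathbb R^I$ be i.i.d.\ and centered, with unit variances and covariance matrix $\Gamma$. Then the law of $\max_jN^{-1/2}\sum_i\xi_{ij}$ is within $K\rho$ of $F$, where
\[
\rho\equiv\big(\ell^4\|\Gamma-\Sigma\|^2+\ell^7E\|\xi_1\|^4/N\big)^{1/8}.
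\]
\end{lemma}

\begin{proof}
Fix $t\in\mathbb R$ and $h>0$. Put $\beta\equiv\ell/h\ge1/h$ and $H(x)\equiv\beta^{-1}\ln\sum_je^{\beta x_j}$. Then $0\le H(x)-\max_jx_j\le h$. The gradient $\pi\equiv\nabla H$ is a probability vector, and $\nabla^2H=\beta(\operatorname{diag}\pi-\pi\pi')$.

\underline{Part 1.} Let $\psi(v)\equiv1/(1+e^{(t-v)/h})$. Its derivative $\dot\psi=\psi(1-\psi)/h$ satisfies $0\le\dot\psi\le\beta\psi$, and $\dot\psi\ge1/(10h)$ on $[t,t+2h]$. Evaluate $H$ and $\pi$ at $G$, and put $q\equiv\pi'\Sigma\pi\in[0,1]$. Gaussian integration by parts gives
\[
E\|G\|\ge E[\psi(H)\,\pi'G]=E\big[q\dot\psi(H)+(1-q)\beta\psi(H)\big]\ge E\dot\psi(H)\ge\frac{F(t+h)-F(t)}{10h}.
\]

\underline{Part 2.} We may assume that $\rho\le1$. Take $h=\rho/\sqrt\ell$. Fix a smooth $g:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$, and let $f\equiv g((H-t)/h)$. Then
\begin{equation}\label{eq:sandwich}
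1[\max\nolimits_jx_j\le t]\le f(x)\le1[\max\nolimits_jx_j\le t+2h].
\end{equation}
The $s$th derivative $\partial_y^sH(x)$ in direction $y$ equals $\beta^{s-1}$ times the $s$th cumulant of a variable that takes the value $y_j$ with probability $\pi_j(x)$. For $s\le4$, that cumulant is at most $K\sum_j\pi_j(x)|y_j|^s$ in absolute value. The chain rule, H\"older's inequality, and $1/h\le\beta$ now give
\[
\sum_{j,l}|\partial_j\partial_lf(x)|\le\frac{K\beta}h,\qquad
|\partial_y^sf(x)|\le\frac{K\beta^{s-1}}h\sum_j\pi_j(x)|y_j|^s\quad(s=3,4).
\]

Put $b^2\equiv E\|\xi_1\|^4\ge1$, so that $E|\xi_{1j}|^3\le b$ by the Cauchy--Schwarz inequality. Replace the $\xi_i$ one at a time by independent copies of $G$. At each replacement, expand $f$ to third order, with a fourth-order remainder, around the normalized sum $x$ of the other $N-1$ vectors. This $x$, and hence $\pi(x)$, is independent of the two vectors being exchanged. The first-order terms have mean zero, and the terms of orders two, three, and four yield
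\[
\Big|Ef\Big(\frac1{\sqrt N}\sum_{i=1}^N\xi_i\Big)-Ef(G)\Big|
\le\frac Kh\Big(\beta\|\Gamma-\Sigma\|+\frac{\beta^2b}{\sqrt N}+\frac{\beta^3(b^2+\ell^2)}N\Big)
\le K(\rho^2+\rho+\rho^4).
\]
By Part 1, $F(t+2h)-F(t)\le K\rho$. Since $t$ is arbitrary, Eq.\ \eqref{eq:sandwich} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
We show that
\begin{equation}\label{eq:oracle}
\big|P\big(T_n^0>c_n^B(I)\big)-\alpha\big|\le K\eta.
\end{equation}
The one-sided bound then follows from Lemma \ref{lem:select}. If $\mu=0$, then $I=\{1,\dots,d\}$, $T_n=T_n^0$, and $\hat J=I$ on $\mathcal E$, which gives the two-sided bound. The rate follows from Eq.\ \eqref{eq:rates} and $\eta\le(Cn^{-c})^{2/9}$.

By Eq.\ \eqref{eq:Delta} and Markov's inequality, the event
\[
\mathcal A\equiv\Big\{\Delta\le\frac{\eta^4}{\ell^2},\ \frac1n\sum_{i=1}^n\|Z_i\|^4\le\frac{B_n^4}\eta\Big\}
\]
has probability at least $1-K\eta$. On $\mathcal A$, each entry of the sample covariance matrix is within $2\Delta\le1/8$ of the corresponding entry of $\Sigma$.

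\underline{Step 1.} We locate the critical value. On $\mathcal A$, the empirical law of the $\hat Z_i$ is centered with unit variances. Its covariance matrix $\hat\Gamma$ satisfies $\|\hat\Gamma-\Sigma\|\le K\Delta$, and $n^{-1}\sum_i\|\hat Z_i\|^4\le KB_n^4/\eta$. For EB, apply Lemma \ref{lem:gauss} to this law with $N=n$. For MB, the bootstrap vector is $N(0,\hat\Gamma)$, so apply the lemma with $\xi_i\sim N(0,\hat\Gamma)$ and $N$ large. In both cases $\rho\le K\eta$. As $F$ is continuous, it follows that on $\mathcal A$,
\begin{equation}\label{eq:quantile}
|F(c_n^B(I))-(1-\alpha)|\le K\eta.
\end{equation}

\underline{Step 2.} We approximate the law of $T_n^0$. By Lemma \ref{lem:gauss} with $\xi_i=Z_i$, the law of $\max_jS_j$ is within $K\eta$ of $F$. On $\mathcal A$ we have $|\hat\sigma_j-1|\le r\equiv\eta^2/\ell\le1/4$, and so
\[
\max_jS_j\le t-r|t|\quad\Longrightarrow\quad T_n^0\le t\quad\Longrightarrow\quad\max_jS_j\le t+r|t|.
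\]
By Part 1 of Lemma \ref{lem:gauss} and Markov's inequality for $\|G\|$,
\[
F(t+r|t|)-F(t-r|t|)\le K\sqrt\ell\,\min\{r|t|,1/|t|\}\le K\sqrt{r\ell}=K\eta.
\]
Hence the law of $T_n^0$ is within $K\eta$ of $F$. By continuity of $F$, the law of $F(T_n^0)$ is within $K\eta$ of the uniform law on $[0,1]$.

Finally, Eq.\ \eqref{eq:quantile} shows that on $\mathcal A$,
\[
F(T_n^0)>1-\alpha+K\eta\quad\Longrightarrow\quad T_n^0>c_n^B(I)\quad\Longrightarrow\quad F(T_n^0)\ge1-\alpha-K\eta.
\]
The first and last events have probability $\alpha+O(\eta)$, which proves Eq.\ \eqref{eq:oracle}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Andrews and Soares(2010)]{AS}
Andrews, D. W. K. and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78, 119--157.

\bibitem[Bai et al.(2022)]{BSS}
Bai, Y., A. Santos, and A. M. Shaikh (2022). A two-step method for testing many moment inequalities. \emph{Journal of Business \& Economic Statistics} 40, 1070--1080.

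\bibitem[Bugni et al.(2020)]{BCKL}
Bugni, F. A., M. Caner, A. B. Kock, and S. Lahiri (2020). Inference in partially identified models with many moment inequalities using Lasso. \emph{Journal of Statistical Planning and Inference} 206, 211--248. Assumptions and numbering follow the revised version of arXiv:1604.02309, first posted in April 2016.

\bibitem[Chatterjee(2005)]{Chatterjee}
Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

\bibitem[Chernozhukov et al.(2013)]{CCK13}
Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41, 2786--2819.

\bibitem[Chernozhukov et al.(2015)]{CCK15}
Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields} 162, 47--70.

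\bibitem[Chernozhukov et al.(2019)]{CCK19}
Chernozhukov, V., D. Chetverikov, and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Review of Economic Studies} 86, 1867--1900. arXiv:1312.7614.

\bibitem[Chernozhukov and Koike(2026)]{CK}
Chernozhukov, V. and Y. Koike (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

\bibitem[Deng and Zhang(2020)]{DZ}
Deng, H. and C.-H. Zhang (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. \emph{Annals of Statistics} 48, 3643--3671.

\bibitem[D\"umbgen et al.(2010)]{DGVW}
D\"umbgen, L., S. A. van de Geer, M. C. Veraar, and J. A. Wellner (2010). Nemirovski's inequalities revisited. \emph{American Mathematical Monthly} 117, 138--160.

\bibitem[Jing et al.(2003)]{JSW}
Jing, B.-Y., Q.-M. Shao, and Q. Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Annals of Probability} 31, 2167--2215.

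\bibitem[Nazarov(2003)]{Nazarov}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807, 169--187. Springer.

\bibitem[Petrov(1975)]{Petrov}
Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

\bibitem[Romano et al.(2014)]{RSW}
Romano, J. P., A. M. Shaikh, and M. Wolf (2014). A practical two-step method for testing moment inequalities. \emph{Econometrica} 82, 1979--2002.

\bibitem[Shao(1999)]{Shao}
Shao, Q.-M. (1999). A Cram\'er type large deviation result for Student's $t$-statistic. \emph{Journal of Theoretical Probability} 12, 385--398.

\bibitem[Shao and Zhou(2016)]{SZ}
Shao, Q.-M. and W.-X. Zhou (2016). Cram\'er type moderate deviation theorems for self-normalized processes. \emph{Bernoulli} 22, 2029--2079.

\bibitem[Wu et al.(2026)]{WGZ}
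Wu, W., X. Guo, and W.-X. Zhou (2026). Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.

\end{thebibliography}

\end{document}
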